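# The Total Cost of Symmetry in Stochastic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how much the players of a symmetric stochastic game lose, over the whole infinite play, if they must use symmetric strategies but may remember the past. We prove that every stationary equilibrium, pure or mixed, can be imitated by a symmetric profile that uses no shared randomness. Suppose there are $n$ players, $|\mathcal S|$ states whose values differ by at most a constant, and classes of at most $m\ge 2$ interchangeable actions. Then the total error in payoffs and incentives is $O(|\mathcal S|\,n\log m)$, whatever the discount factor, and this order is optimal. With common payoffs, an exact symmetric equilibrium loses only $O(|\mathcal S|\log(nm))$.

## 1 Introduction and Background

Zinkevich (n.d.) shows that a symmetric stochastic game has a symmetric stationary equilibrium, where the symmetry may relate players, states and actions. He also observes that this equilibrium can be much worse than an asymmetric one. His remedy is a central controller, which needs a shared source of randomness and agents in distinct states. But suppose that the agents have neither, and have only a memory. How much does symmetry then cost them in total? We show that the cost is logarithmic in the number of actions, and we determine its worst-case order.

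Suppose that robots A and B each choose one of $m$ identical doors, and are paid when they choose the same one. Symmetric stationary strategies succeed with probability $1/m$ at every step. With memory, at most one step is lost, because both robots can return to the door that A chose first.

Mixed strategies are harder. Suppose that an equilibrium asks A to randomize over one half of the doors and B over the other half. The robots cannot agree on the halves until they have visited half of the doors, which takes at least $m/4$ steps. However, they hardly need to agree. If each chooses uniformly among all the doors, their joint action is within $1/m$, in total variation, of what a randomly chosen agreement would produce.

We prove that something similar happens for every game and every group of symmetries. Whenever the lack of an agreement is likely to matter, the actions played at that step remove a corresponding amount of the remaining ambiguity. The ambiguity starts at no more than $\ln m$ for each player in each state, and so it pays for all the errors that will ever be made.

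## 2 Related Work

Nash (1951) proved that a finite game has an equilibrium invariant under its group of symmetries. Crawford & Haller (1990) introduced the study of symmetric strategies with memory, which they call attainable, in repeated coordination games. Kramarz (1996) considered coordination among more players, and Blume (2000) described partial languages by groups. Bhaskar (2000) and Kuzmics, Palfrey & Rogers (2014) studied how interchangeable players reach asymmetric outcomes in particular classes of repeated games. Related restrictions appear in multiagent learning (Hu et al., 2020).

The closest worst-case result we know is due to Kuusisto & Rönnholm (2020). They show that two players in a repeated win-lose coordination game can coordinate in fewer than three rounds in expectation, and that three is the best constant. Our results allow any number of players, several states, conflicting interests and mixed strategies. Our upper bound of $n-1$ for common payoffs extends the idea, present in their work and in Crawford & Haller's, that one player waits while another moves. Lemma 8 adapts the argument of Emmons et al. (2022) that an optimal symmetric profile of a common-payoff game is an equilibrium.

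Charging errors to a decreasing, entropy-like quantity is a familiar method (Barak, Raghavendra & Steurer, 2011; Russo & Van Roy, 2016). In those arguments an error is bounded by the square root of the decrease, so the bound on the total grows with the horizon. The main new step here is a matching argument that bounds the error by the decrease itself.

## 3 Stochastic Games

**Definition 1** *A **stochastic game** has players $1,\dots,n$, a finite set of states $\mathcal S$, and finite nonempty action sets $\mathcal A_p(s)$, which we regard as pairwise disjoint. If the joint action $a\in\mathcal A(s)=\prod_p\mathcal A_p(s)$ is played in $s$, then player $p$ receives $R_p(s,a)\in[0,1]$, and the next state is $s'$ with probability $T(s,a,s')$.*

A history is a sequence $h_t=(s_0,a^0,\dots,a^{t-1},s_t)$ with $a^i\in\mathcal A(s_i)$. Every player observes it. A strategy $\tau_p$ assigns to each history a distribution on $p$'s actions in its last state, and is *stationary* if it depends only on that state. Given the history, the players randomize independently. For $\gamma\in(0,1)$, the value of a profile $\tau$ from the initial state $s$ is

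$$V_{\tau,p}(s)=E\sum_{t\ge0}\gamma^tR_p(s_t,a^t).$$

Values are not normalized, so they are typically of order $1/(1-\gamma)$.

**Definition 2** *A profile is an **$\eta$-equilibrium** if no player can gain more than $\eta$, from any initial state, by changing its strategy. A **Nash equilibrium** is a $0$-equilibrium.*

Let $\sigma$ be a stationary Nash equilibrium, and define $Q_p(s,a)=R_p(s,a)+\gamma\sum_{s'}T(s,a,s')V_{\sigma,p}(s')$. Extending $Q_p$ to mixed actions, we have for all $c\in\mathcal A_p(s)$:

$$Q_p(s,c,\sigma_{-p}(s))\le Q_p(s,\sigma(s))=V_{\sigma,p}(s).\tag{1}$$

**Definition 3** *In a **team game**, players $1,\dots,n$ share a reward $R$, and an additional player $0$, the opponent, receives $1-R$. The **team value** $v$ is the solution of*

$$v(s)=\max_{x_1,\dots,x_n}\ \min_{c\in\mathcal A_0(s)}\Big[R(s,c,x)+\gamma\sum_{s'}T(s,c,x,s')v(s')\Big],\tag{2}$$

*where the $x_p$ are independent mixed actions. A stationary team strategy is **optimal** if it attains the maximum in every state. A **common-payoff game** is a team game without an opponent.*

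The solution exists and is unique by the contraction argument of Shapley (1953). It is the stochastic version of the team-maxmin value of von Stengel & Koller (1997). A common-payoff game has a pure optimal strategy.

The *span* of a function on $\mathcal S$ is its maximum minus its minimum. In a repeated game, which has one state, every span is zero. If some fixed state follows every state and joint action with probability at least $\beta$, then $v$ and the values of stationary profiles have span at most $1/\beta$, for every $\gamma$.

## 4 Symmetry

Zinkevich describes symmetry by equivalence relations on situations and actions. With memory we must also say when two histories are symmetric, so we use groups. We make no claim about relations that do not come from a group.

**Definition 4** *A **symmetry group** is a finite group $G$ acting on players, states and actions, with $g\mathcal A_p(s)=\mathcal A_{gp}(gs)$, such that*

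$$R_{gp}(gs,ga)=R_p(s,a),\qquad T(gs,ga,gs')=T(s,a,s'),$$

*where $(ga)_{gp}=ga_p$. In a team game, $G$ must fix the opponent.*

The group acts on histories term by term. It acts on profiles by $(g\tau)_{gp}(gh,gc)=\tau_p(h,c)$. For a subgroup $K$, we write $K_x$ for the stabilizer of $x$ and $Kx$ for its orbit.

**Definition 5** *A profile, or a team strategy, $\tau$ is **symmetric** if $g\tau=\tau$ for all $g\in G$. The **multiplicity** of a stationary $\sigma$ is the largest size of an orbit $(G_s\cap G_p)c$ with $\sigma_p(s,c)>0$.*

The multiplicity is at most the largest number of actions of a player in a state. Throughout, we assume that **each player moved by $G$ has at least two actions in every state**, although these may have identical effects. Define $\ell=0$ if $G$ fixes every player, and $\ell=|\mathcal S|+4\log_2n+4$ otherwise.

Interchangeable players who start in a symmetric position have equal values under any symmetric profile. The appropriate target for imitation is therefore the average over roles,

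$$\bar V_{\sigma,p}(s)=\frac1{|G|}\sum_{g\in G}V_{\sigma,gp}(s).$$

If $G$ fixes $p$, this is just $V_{\sigma,p}(s)$.

**Theorem 1** *Given a stochastic game with a symmetry group $G$:*

1. *Let $\sigma$ be a stationary Nash equilibrium of multiplicity at most $m$, whose values have span at most $\lambda$. Define*
$$C=(1+\lambda)|\mathcal S|\,n\ln m+\lambda|\mathcal S|+\ell.$$
*There is a symmetric $2C$-equilibrium $\tau$ with $|V_{\tau,p}(s)-\bar V_{\sigma,p}(s)|\le C$ for all $p$ and $s$.*

2. *In a team game, let $v$ have span at most $\lambda$, and let some optimal strategy have multiplicity at most $m$. There is a symmetric team strategy that guarantees, from every $s$ and against every opponent, at least*
$$v(s)-(1+\lambda)\big(|\mathcal S|\,n\ln m+\ell\big).$$

3. *In a common-payoff game, let $v$ have span at most $\lambda$, and let some pure optimal strategy have multiplicity at most $m$. There is an exact symmetric Nash equilibrium whose value from every $s$ is at least*
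$$v(s)-(1+\lambda)\Big(|\mathcal S|\min\big\{n-1,\ \tfrac32+\log_4(nm)\big\}+\ell\Big).$$

For instance, in a repeated game without interchangeable players, $C=n\ln m$. The next theorem shows that the order of parts 1 and 2 is optimal, and that the number $n-1$ in part 3 is exact.

**Theorem 2** *There is a constant $c_0>0$ for which the following hold, with groups that fix every player, for all $\gamma$ sufficiently close to $1$.*

1. *For all $n\ge2$ and $m\ge3$, and any number of states, there is a team game with $\lambda=0$ and an optimal strategy of multiplicity at most $m$ in which no symmetric team strategy guarantees more than $v(s)-c_0|\mathcal S|\,n\ln m$. This optimal strategy is part of a stationary Nash equilibrium of multiplicity at most $m$. Any symmetric $\eta$-equilibrium with values within $\eta$ of that equilibrium's values has $2\eta\ge c_0|\mathcal S|\,n\ln m$.*

2. *For all $n\ge2$ and $\varepsilon>0$, there is a repeated common-payoff game in which every symmetric profile has value at most $v-(n-1)+\varepsilon$.*

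To prove Theorem 1, we first suppose that $G$ fixes every player. Section 6 bounds the error made in one step, and Section 7 builds a symmetric profile for which these bounds telescope. Section 8 treats interchangeable players. Theorem 2 is proved in Section 9. We begin with three examples that explain the form of the statements.

## 5 Examples of the Cost of Symmetry

In Zinkevich's Wacko Foods example, two interchangeable stores each sell one of two fruits, and do best by selling different ones. With memory, they can toss coins until they differ and then keep their choices. Now take $n/2$ such pairs, with reward $1$ when every pair differs and $0$ otherwise. While the two stores of a pair have identical pasts, they use the same mixed action, and so agree with probability at least $1/2$. The probability that all pairs have separated within $t$ steps is therefore at most $(1-2^{-t})^{n/2}$. Patient players lose $\Omega(\log n)$, which explains the logarithm in $\ell$.

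Next, let the robots of Section 1 choose doors only once. A match leads to an absorbing state with reward $1$, and a mismatch to one with reward $0$. Every symmetric profile loses at least $(1-1/m)\gamma/(1-\gamma)$. Thus some dependence on the span is unavoidable.

Finally, the team value cannot be replaced by the value of a central controller, even if the team is given secret shared randomness. Let $m\ge8$ be even. Two teammates each choose one of $m$ identical doors, and the opponent guards at most $m/2$ doors. The team receives $1$ if both choose the same unguarded door, and $0$ otherwise. A controller guarantees $1/2$ per step.

Against a symmetric team, let the opponent guard exactly the doors that the team has used so far. It can do so for the first $m/4$ steps. The unused doors remain interchangeable, so the team wins each of these steps with probability at most $2/m$. The same holds for any secret lottery over symmetric strategies. Afterwards the opponent guards a random half. Imitating a controller therefore costs patient players $\Omega(m)$, while imitating two independent players costs $O(\log m)$.

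## 6 Matching Joint Actions

In this section and the next, $G$ fixes every player. Let $M=\{1,\dots,n\}$, which is either the set of all players or the team. Fix stationary strategies $\sigma=(\sigma_p)_{p\in M}$ of multiplicity at most $m$.

Let $K$ be a subgroup fixing a state $s$, and let $P\subseteq M$. For each $p\in P$, draw $b_p$ from $\sigma_p(s)$ and $k_p$ uniformly from $K$. Draw one further element $k'$ uniformly from $K$. All these draws are independent. Write $a_p=k_pb_p$.

**Definition 6** *The **miscoordination** $\delta_P(K,s)$ is the total variation distance between the laws of $(k_pb_p)_{p\in P}$ and $(k'b_p)_{p\in P}$.*

The first law describes players who each relabel $\sigma$ in their own way. The second describes players who agree on a random relabeling.

We compare them by a greedy procedure. Go through $P$ in increasing order. *Accept* $p$ if some single element of $K$ sends $a_p$ to $b_p$, and also sends $a_q$ to $b_q$ for every previously accepted $q$. Let $I$ be the set of accepted players. Let $L_p$ be the subgroup of $K$ fixing $b_q$ for all $q\in I$ with $q<p$. Let $L$ be the subgroup fixing $b_q$ for all $q\in I$, so that $L\subseteq L_p$.

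**Lemma 1** *The subgroup $L_p$ is determined by the draws of the players before $p$. Given these draws and $b_p$, player $p$ is accepted with probability $|L_pb_p|/|Kb_p|$. Moreover, $\delta_P(K,s)\le\Pr(I\ne P)$.*

The first statement is immediate. The elements sending $a_q$ to $b_q$ for all accepted $q<p$ form a coset $L_p\kappa$, where $\kappa$ can be chosen as a function of the earlier draws. So $p$ is accepted exactly when $\kappa a_p\in L_pb_p$. Under the conditioning, $\kappa a_p$ is uniform on $Kb_p$. This gives the probability.

Choose $k\in K$, as a function of $(a,b)$, with $ka_p=b_p$ for all $p\in I$. The law of $a$ is $K$-invariant, so $k'a$ has the same law as $a$. The element $k'k^{-1}$ is uniform and independent of $b$, so $k'k^{-1}b$ has the same law as $k'b$. When $I=P$, we have $k'a=k'k^{-1}b$. This coupling proves the bound. ∎

**Definition 7** *A **potential** is a function $\Phi$ from subgroups of $G$ to $[0,\infty)$ that is nondecreasing under inclusion. It **pays for** $P$ if, for every state $s$ and every subgroup $K$ fixing $s$,*

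$$\delta_P(K,s)\le\Phi(K)-E\,\Phi(L).$$

**Lemma 2** *The potential*

$$\Psi(K)=\sum_{s\in\mathcal S}\ \sum_{p\in M}\ \sum_{c\in\mathcal A_p(s)}\sigma_p(s,c)\ln|K_sc|$$

*pays for every $P\subseteq M$, and $\Psi(G)\le|\mathcal S|\,n\ln m$.*

Monotonicity and the bound on $\Psi(G)$ are clear. Let $K$ fix $s$. For a subgroup $J\subseteq K$, write $\psi_p(J)=\sum_c\sigma_p(s,c)\ln|Jc|$. By Lemma 1 and the inequality $1-x\le-\ln x$:

$$\Pr(p\notin I)=E\Big[1-\frac{|L_pb_p|}{|Kb_p|}\Big]\le E\ln|Kb_p|-E\ln|L_pb_p|.$$

Because $b_p$ is independent of $L_p$, the right side equals $\psi_p(K)-E\psi_p(L_p)$. Because $L\subseteq L_p$, this is at most $\psi_p(K)-E\psi_p(L)$. Sum over $p\in P$. The remaining terms of $\Psi(K)-\Psi(L)$ are nonnegative, so $\Pr(I\ne P)\le\Psi(K)-E\Psi(L)$. ∎

For pure strategies there are smaller potentials.

**Lemma 3** *If $\sigma$ is pure, then some potential $\Phi$ that pays for $M$ satisfies*

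$$\Phi(G)\le|\mathcal S|\min\big\{n-1,\ \tfrac32+\log_4(nm)\big\}.$$

Let $o_p(K,s)$ be the size of the $K_s$-orbit of the action $\sigma_p(s)$. Call $p$ *unresolved* at $s$ if $o_p(K,s)>1$. Let $U(K,s)$ be the number of unresolved players, and let $Z(K,s)=\sum_p(o_p(K,s)-1)$.

Let $K$ fix $s$, and run the procedure with $P=M$. Resolved players are always accepted. So is the first unresolved player, since $L_p=K$ for that player. Hence, if $U(K,s)\le1$, then $\delta_M(K,s)=0$ and there is nothing to pay. If $U(K,s)\ge2$, it suffices that the potential fall by at least $1$ in expectation.

In that case $U(L,s)\le U(K,s)-1$. So $\sum_s\max\{0,U(K,s)-1\}$ pays for $M$, and it is at most $|\mathcal S|(n-1)$.

For the second bound, condition on the draws before $p$, and write $o=o_p(K,s)$ and $l=|L_pb_p|$. With probability $l/o$, player $p$ is accepted and $o_p(L,s)=1$. Otherwise $o_p(L,s)\le l$. So the conditional expectation of $o_p(L,s)-1$ is at most

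$$\frac{(o-l)(l-1)}{o}\le\frac{o-1}{4}.$$

Therefore $EZ(L,s)\le Z(K,s)/4$.

Define $f(z)=2z$ for $0\le z\le1/2$, and $f(z)=1+\log_4(2z)$ for $z\ge1/2$. This function is increasing and concave, and $f(z/4)=f(z)-1$ for $z\ge2$. If $U(K,s)\ge2$, then $Z(K,s)\ge2$, and Jensen's inequality gives $Ef(Z(L,s))\le f(Z(K,s))-1$. So $\sum_sf(Z(K,s))$ pays for $M$. It is at most $|\mathcal S|f(nm)=|\mathcal S|(\frac32+\log_4(nm))$. Use whichever of the two potentials is smaller at $G$. ∎

## 7 A Symmetric Imitation

Fix a potential $\Phi$. We choose one *canonical* history in each orbit of histories, by induction on the length. For histories consisting of a single state, the choice is arbitrary. For a longer orbit, deleting the last step gives an orbit whose canonical member is already chosen. Among the members of the longer orbit that extend it, choose a history $h$ that minimizes $\Phi(G_h)$.

Write $h^*$ for the canonical member of the orbit of $h$, and $s^*$ for its last state. Define

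$$D(h)=\{g\in G: gh^*=h\}.$$

**Definition 8** *In the **imitation** $\tau$ of $\sigma$, after the history $h$, each player $p\in M$ privately draws $b_p$ from $\sigma_p(s^*)$ and, independently, $g_p$ uniformly from $D(h)$. It plays $g_pb_p$.*

Since $(gh)^*=h^*$ and $D(gh)=gD(h)$, the imitation is symmetric. It uses no shared randomness.

We analyze each step in the coordinates of the canonical history. Given $h_t$, let $K_t$ be the stabilizer of $h_t^*$. Fix $g\in D(h_t)$, so that $D(h_t)=gK_t$, and write

$$a=g^{-1}a^t,\qquad s'=g^{-1}s_{t+1}.$$

The rewards at step $t$ are then $R_p(s_t^*,a)$, and $s'$ has the law $T(s_t^*,a,\cdot)$. For a player following $\tau$, we have $a_p=k_pb_p$ with $k_p=g^{-1}g_p$ uniform in $K_t$, exactly as in Section 6. Finally, $h_{t+1}^*$ is chosen from among the histories

$$(h_t^*,\,ka,\,ks'),\qquad k\in K_t.\tag{3}$$

**Lemma 4** *Suppose that $\Phi$ pays for $P$ and that the players in $P$ follow $\tau$. Write $\delta_t=\delta_P(K_t,s_t^*)$. Whatever the other players do, $E\sum_{t\ge0}\delta_t\le\Phi(G)$.*

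Given $h_t$, run the procedure of Section 6 on the draws of the players in $P$. Choose $k\in K_t$ with $ka_p=b_p$ for every accepted $p$. The stabilizer of the corresponding history in (3) fixes $h_t^*$ and every accepted $b_p$, so it is contained in $L$. By the choice of canonical histories, $\Phi(K_{t+1})\le\Phi(L)$. Therefore

$$\delta_t\le\Phi(K_t)-E[\Phi(K_{t+1})\mid h_t].$$

Take expectations and sum over $t$. ∎

We now turn miscoordination into values. The values of an asymmetric equilibrium may differ between symmetric states. This causes an error only when a state is visited for the first time.

**Lemma 5** *Let $\sigma$ be as in part 1 of Theorem 1, and let $\tau$ be its imitation with the potential $\Psi$. Let $B=(1+\lambda)|\mathcal S|\,n\ln m+\lambda|\mathcal S|$. For every player $p$, every initial state, and every state $s^\circ$:*

1. *Any strategy of $p$ against $\tau_{-p}$ earns at most $V_{\sigma,p}(s^\circ)+B$.*
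2. *The strategy $\tau_p$ earns at least $V_{\sigma,p}(s^\circ)-B$ against $\tau_{-p}$.*

Write $V=V_{\sigma,p}$. Fix $h_t$, write $s=s_t^*$, and let $Y$ be the set of states in $h_t^*$. The group $K_t$ fixes each state of $Y$. Let $V^-$ and $V^+$ agree with $V$ on $Y$, and equal $\min V$ and $\max V$ respectively outside $Y$. Define

$$Q^\pm(a)=R_p(s,a)+\gamma\sum_{s'}T(s,a,s')V^\pm(s').$$

These functions are $K_t$-invariant, each has range of length at most $1+\lambda$, and $Q^-\le Q_p(s,\cdot)\le Q^+$.

Let $\nu_t$ be the indicator that $s_{t+1}$ has not been visited before, or equivalently that $s'\notin Y$. By (3), $s_{t+1}^*=s'$ when $s'\in Y$. Hence

$$|V(s_{t+1}^*)-V^\pm(s')|\le\lambda\nu_t.\tag{4}$$

For the first claim, take $P=M\setminus\{p\}$. Given $h_t$, the action $a_p$ is independent of $a_P$. For each possible value $c$ of $a_p$:

$$\begin{aligned}
EQ^-(c,a_P)&\le EQ^-(c,k'b_P)+(1+\lambda)\delta_t\\
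&=EQ^-(k'^{-1}c,b_P)+(1+\lambda)\delta_t\\
&\le V(s)+(1+\lambda)\delta_t.
\end{aligned}$$

The three steps use Definition 6, invariance, and (1). Together with (4), this gives

$$E[R_p(s_t,a^t)+\gamma V(s_{t+1}^*)\mid h_t]\le V(s_t^*)+(1+\lambda)\delta_t+\lambda E[\nu_t\mid h_t].$$

Multiply by $\gamma^t$, take expectations and sum. We have $\sum_t\nu_t\le|\mathcal S|-1$ and $|V(s_0^*)-V(s^\circ)|\le\lambda$, so Lemmas 2 and 4 give the first claim.

For the second claim, take $P=M$. Then

$$EQ^+(a)\ge EQ^+(k'b)-(1+\lambda)\delta_t=EQ^+(b)-(1+\lambda)\delta_t\ge V(s)-(1+\lambda)\delta_t.$$

The same summation, with the inequalities reversed, completes the proof. ∎

**Lemma 6** *In a team game or a common-payoff game, let $\sigma$ be optimal, let $v$ have span at most $\lambda$, and let $\Phi$ pay for $M$. The imitation of $\sigma$ guarantees $v(s_0)-(1+\lambda)\Phi(G)$.*

The solution of (2) is unique, so $v$ is $G$-invariant. Thus $Q(s,a)=R(s,a)+\gamma\sum_{s'}T(s,a,s')v(s')$ is invariant too, and its range has length at most $1+\lambda$. For any action $c$ of the opponent, optimality gives

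$$EQ(s_t^*,c,k'b)=EQ(s_t^*,k'^{-1}c,b)\ge v(s_t^*)=v(s_t).$$

If there is no opponent, omit $c$. Taking $P=M$, we obtain

$$E[R(s_t,a^t)+\gamma v(s_{t+1})\mid h_t]\ge v(s_t)-(1+\lambda)\delta_t.$$

Sum as before, and apply Lemma 4. ∎

## 8 Interchangeable Players and Exact Equilibria

Now suppose that $G$ moves some players. Let $H$ be the normal subgroup that fixes every player. The players will first use their own actions to assign roles fairly, and then apply Section 7 with the group $H$.

**Lemma 7** *There is a symmetric way of opening the game that ends at a stopping time $\theta$ and selects a coset $\rho(h_\theta)\in G/H$. The stopping rule is invariant, and $\rho(gh_\theta)=g\rho(h_\theta)$. If at most one player deviates, then $E\theta\le\ell$, and each player $p$ has a role $\rho^{-1}p$ that is uniform on its orbit.*

In a state not visited before, the players choose uniformly. There are at most $|\mathcal S|$ such steps. Call the other steps *signalling steps*. In a signalling step, each moved player sends a fair bit. It sends $0$ by repeating its action from the first visit to the current state, and $1$ by choosing uniformly among its other actions. Unmoved players choose uniformly. This rule is symmetric, and the bits of $gp$ in $gh$ are the bits of $p$ in $h$.

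The first stage ends when the moved players have pairwise distinct strings of bits. Each pair includes a player who follows the rule. So the stage is unfinished after $j$ signalling steps with probability at most $n^22^{-j}$.

If the stage ends with the history $h$, then $G_h\subseteq H$. We can therefore choose cosets $\rho_1(h)\in G/H$ with $\rho_1(gh)=g\rho_1(h)$. To do so, take one history $h$ from each orbit and set $\rho_1(gh)=gH$.

A deviator may influence $\rho_1$, so the second stage is a lottery. The $n\times n$ permutation matrices lie in an affine space of dimension $(n-1)^2$. By Carathéodory's theorem, some distribution $\mu$ on at most $n^2$ elements of $G$ has the same mean permutation matrix as the uniform distribution. If $\xi$ has the law $\mu$, then $\xi^{-1}q$ is uniform on $Gq$ for every player $q$.

Divide $[0,1]$ into intervals whose lengths are the probabilities of $\mu$. At each further signalling step, add the moved players' bits modulo $2$. At least two players are moved, so the sum is a fair bit given the past, even if one player deviates.

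Read these sums as binary digits. Stop when the dyadic interval they determine has no dividing point in its interior, and let $\xi$ be the element whose interval contains it. Then $\xi$ has the law $\mu$, independently of the first stage. This stage is also unfinished after $j$ signalling steps with probability at most $n^22^{-j}$.

Set $\rho=\rho_1\xi$, which is a coset of $H$ because $H$ is normal. The sums of bits are invariant, so $\rho$ transforms as required. The role $\rho^{-1}p=\xi^{-1}\rho_1^{-1}p$ is uniform on $Gp$. Finally, each stage takes at most

$$\sum_{j\ge0}\min\{1,n^22^{-j}\}\le2\log_2n+2$$

signalling steps in expectation. ∎

Let $\tau$ be the imitation of $\sigma$ for the group $H$. After the opening, the players treat the current state as an initial state and follow $g\tau$, for any $g\in\rho$. This does not depend on the choice of $g$, because $\tau$ is $H$-symmetric. The whole profile is $G$-symmetric. In the continuation, player $p$ has the same opportunities against $g\tau$ as player $g^{-1}p$ has against $\tau$.

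The opening contributes between $0$ and $\theta$ to a player's value. Delaying a value in $[0,1/(1-\gamma)]$ by $\theta$ steps reduces it by at most $(1-\gamma^\theta)/(1-\gamma)\le\theta$.

Condition on the opening, apply Lemma 5 with $s^\circ=s_0$, and average over the role. Any strategy of $p$ earns at most $\bar V_{\sigma,p}(s_0)+B+\ell$. The prescribed strategy earns at least $\bar V_{\sigma,p}(s_0)-B-\ell$. Since $C=B+\ell$, this proves part 1 of Theorem 1.

For a team, Lemma 6 shows that the continuation guarantees $v(s_0)-\lambda-(1+\lambda)\Phi(H)$. The opening costs at most a further $\ell$, and $\lambda+\ell\le(1+\lambda)\ell$. With Lemma 2, this proves part 2. With Lemma 3, it gives a symmetric profile achieving the value in part 3. If $G$ fixes every player, the same conclusions follow directly from Section 7, with no opening.

It remains to make the profile in part 3 an exact equilibrium.

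**Lemma 8** *A common-payoff game has a symmetric Nash equilibrium that is at least as good, from every state, as every symmetric profile.*

For a history $h$ ending in $s$, let $X(h)$ be the set of $G_h$-invariant tuples of mixed actions at $s$. This set is nonempty, compact and convex. Consider the equation

$$u(h)=\max_{x\in X(h)}F_h(x),\qquad F_h(x)=E_{a\sim x}\Big[R(s,a)+\gamma\sum_{s'}T(s,a,s')\,u(h,a,s')\Big].$$

Its right side is a monotone contraction on bounded invariant functions of histories. So it has a unique solution $u$, which dominates the continuation values of every symmetric profile. Choose a maximizer at one history in each orbit, and extend by symmetry. The resulting symmetric profile has continuation values $u$.

Let $x$ be the maximizer used at $h$. Suppose that one player can change $x$ to a tuple $y$ with $F_h(y)>F_h(x)$. Since $F_h$ is affine in that player's mixed action, its derivative at $x$ in the direction $y-x$ is positive. By invariance, the derivative in the direction $gy-x$ is the same for each $g\in G_h$. It is therefore positive toward the average of the tuples $gy$, which lies in $X(h)$. This contradicts the choice of $x$.

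No one-step deviation is profitable at any history. Because the game is discounted, no deviation is profitable. ∎

This completes the proof of Theorem 1.

## 9 Games Where Symmetry Is Expensive

We first prove part 1 of Theorem 2 for one state. Let $N=\lfloor n/2\rfloor$, and divide the team into $N$ pairs. A leftover player has one action and is ignored. Let $d\ge1$ be the largest integer with $4^d-1\le m$, and let $r=\max\{0,d-4\}$. Then

$$N\ge n/3,\qquad r+1\ge d/4\ge(\log_4m)/8.\tag{5}$$

Equip $\mathbb F_2^{2d}$ with a nondegenerate alternating form $\langle\cdot,\cdot\rangle$. Let $W$ be a $d$-dimensional subspace on which the form vanishes.

Each paired player $p$ chooses a *channel* $i_p\in\{1,\dots,N\}$ and a nonzero vector $x_p$. A pair *clashes* if its members choose the same channel and vectors $x,y$ with $\langle x,y\rangle=1$. The opponent has three kinds of action, each with a score:

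- It may *pass*, with score $0$.
- It may choose a paired player $p$ and a set $J$ of channels, with score $\mathbf 1[i_p\in J]-|J|/N$.
- It may choose a paired player $p$ and subspaces $U_1,\dots,U_N$ of dimension at most $r$, with score $\mathbf 1[x_p\in U_{i_p}]-1/16$.

The team's reward is

$$R=\tfrac13\big(2-\mathbf 1[\text{some pair clashes}]-\text{score}\big)\in[0,1].$$

The group $G$ has one copy of the symplectic group for each pair $j$ and channel $i$. This copy acts on the vectors that pair $j$ plays in channel $i$. It also acts on the subspace $U_i$ in actions of the opponent directed at a member of pair $j$. The reward is invariant.

Let $\sigma_p$ choose a uniform channel and, independently, a uniform nonzero vector of $W$. Its multiplicity is at most $4^d-1\le m$. Under $\sigma$ no pair clashes. No expected score is positive, since $(2^r-1)/(2^d-1)\le1/16$. Against passing, the reward never exceeds $2/3$. So $\sigma$ is optimal, and together with passing it forms a Nash equilibrium with reward $2/3$.

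**Lemma 9** *Against any symmetric team strategy, the opponent can hold the expected reward to at most $2/3-1/48$ at every step $t\le N(r+1)/32$.*

Let $E_{ji}$ be the span of the vectors that pair $j$ has played so far in channel $i$. Call the channel *light* for this pair if $\dim E_{ji}\le r$. The pair has played $2t$ vectors, so at most $2t/(r+1)\le N/16$ channels are not light.

The opponent restricts its actions of the third kind. Against a member of pair $j$, it uses only $U_i=E_{ji}$ for light channels and $U_i=\{0\}$ for the others. Consequently, any element of the $(j,i)$ copy of the symplectic group that fixes $E_{ji}$ pointwise fixes the whole history, including the opponent's past actions.

If some permitted action has expected score at least $1/16$ given the history, the opponent plays it, and the claim holds. Otherwise it passes. We show that a clash then has probability at least $1/16$.

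Fix a member $p$ of pair $j$. Let $\pi_p(i)$ be its probability of choosing channel $i$. For light $i$, let $q_p(i)$ be its probability of choosing channel $i$ and a vector outside $E_{ji}$. For other $i$, set $q_p(i)=0$. The bounds on scores of the second and third kinds give

$$\sum_i\min\{\pi_p(i),1/N\}\ge\frac{15}{16},\qquad\sum_{i\text{ light}}\big(\pi_p(i)-q_p(i)\big)\le\frac18.$$

Therefore $\sum_i\min\{q_p(i),1/N\}\ge\frac{15}{16}-\frac1{16}-\frac18=\frac34$.

Let $p'$ be the partner of $p$. Write $\alpha_i=\min\{Nq_p(i),1\}$ and $\alpha'_i=\min\{Nq_{p'}(i),1\}$. Since $\alpha_i\alpha_i'\ge\alpha_i+\alpha_i'-1$:

$$\sum_iq_p(i)q_{p'}(i)\ge\frac1{N^2}\sum_i(\alpha_i+\alpha'_i-1)\ge\frac1{2N}.\tag{6}$$

Now condition on both players choosing the light channel $i$, with vectors $x,y\notin E_{ji}$. The two vectors remain independent. For $w\in E_{ji}^\perp$, the map $z\mapsto z+\langle z,w\rangle w$ is symplectic and fixes $E_{ji}$ pointwise. By symmetry of the strategy, it preserves the law of $x$. So, for an independent uniform $w\in E_{ji}^\perp$, the bit $\langle x,y\rangle$ has the same law as

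$$\langle x,y\rangle+\langle x,w\rangle\langle w,y\rangle.$$

For fixed $x,y\notin E_{ji}$, both factors in the last term are nonzero linear functions of $w$. Their product is $1$ with probability $1/4$ or $1/2$. Thus the displayed bit is $1$ with probability at least $1/4$.

By (6), each pair clashes with probability at least $1/(8N)$. The pairs are independent given the history, so some pair clashes with probability at least $1-e^{-1/8}>1/16$. ∎

After these steps the opponent passes forever. By (5), the total loss is at least $c_0n\ln m$ for $\gamma$ close to $1$, with an absolute constant $c_0>0$.

For several states, visit copies of this game in a fixed cycle, each with its own copy of the group. The value is the same in all states, and Lemma 9 applies to the visits to each state separately. This multiplies the loss by $|\mathcal S|$ for $\gamma$ close to $1$.

Finally, suppose that a symmetric $\eta$-equilibrium gives the team at least $v-\eta$. The opponent can gain at most $\eta$, so the team's strategy guarantees $v-2\eta$. This proves part 1 of Theorem 2.

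For part 2, we use a generalized wreath product (Bailey et al., 1983). Fix a large integer $q$. Call a set of at least two players a *coalition*. An action of $p$ assigns a number $x_X\in\{1,\dots,q\}$ to each coalition $X$ containing $p$. The reward is $1$ if the members of each coalition all give it the same number, and $0$ otherwise. Thus $v=1/(1-\gamma)$.

Take a coalition $X$, an assignment $y$ of numbers to its proper supersets, and a permutation of $\{1,\dots,q\}$. Apply the permutation to $x_X$ in every action of a member of $X$ that agrees with $y$, and change nothing else. This map and its inverse send winning joint actions to winning joint actions. Let $G$ be the group generated by these maps.

A *node* of type $X$ is an assignment of numbers to $X$ and all its supersets. An action of $p$ contains one node of each type $X\ni p$. A node is *fresh* if no earlier action contains it. A *collision* occurs when two players' actions in the same step contain the same fresh node.

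**Lemma 10** *Under any symmetric profile, a collision occurs in steps $0,\dots,n-2$ with probability at most $n^32^n/(q-n^2)$. If none occurs, all these steps have reward $0$.*

At such a step, an assignment $y$ to the proper supersets of $X$ has at least $q-n^2$ completions to a fresh node of type $X$. Permuting these completions fixes the history. They are therefore equally likely to appear in the action of a given member of $X$, and each appears with probability at most $1/(q-n^2)$. The players are independent, so a union bound over steps, pairs of players and coalitions proves the first claim.

Suppose that there is no collision, and that step $t\le n-2$ has reward $1$. The numbers played at that step define a node $z_X$ for each coalition $X$. This node occurs in at least two actions at step $t$, so it is not fresh. It first appeared at a step $t(X)<t$, in the action of exactly one player $p(X)\in X$.

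Let $X_0=\{1,\dots,n\}$, and let $X_{j+1}=X_j\setminus\{p(X_j)\}$ for $j<n-2$. The action that introduced $z_{X_{j+1}}$ also contains $z_{X_j}$, and belongs to a player other than $p(X_j)$. Hence $t(X_{j+1})>t(X_j)$. It follows that $t>t(X_{n-2})\ge n-2$, a contradiction. ∎

The loss is therefore at least

$$\Big(1-\frac{n^32^n}{q-n^2}\Big)\sum_{t=0}^{n-2}\gamma^t.$$

Taking $q$ large and $\gamma$ close to $1$ completes the proof of Theorem 2. ∎

## 10 Conclusion

Symmetric agents with memory can imitate any stationary equilibrium without a controller or shared randomness. When spans are bounded, the worst-case total cost is $\Theta(|\mathcal S|\,n\log m)$, although removing the symmetry altogether can take a number of steps linear in $m$. In repeated common-payoff games without interchangeable players, the supremum of the cost is exactly $n-1$.

Three questions remain. We do not know the order of the common-payoff cost as a joint function of $n$ and $m$. We do not know when the approximate equilibrium in part 1 of Theorem 1 can be made exact. Finally, our canonical histories are chosen by a minimization over the group, and we have not addressed how to compute them efficiently.

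## References

Bailey, R. A., Praeger, C. E., Rowley, C. A. & Speed, T. P. (1983). Generalized wreath products of permutation groups. *Proceedings of the London Mathematical Society*, 47:69-82.

Barak, B., Raghavendra, P. & Steurer, D. (2011). Rounding semidefinite programming hierarchies via global correlation. *52nd IEEE Symposium on Foundations of Computer Science*.

Bhaskar, V. (2000). Egalitarianism and efficiency in repeated symmetric games. *Games and Economic Behavior*, 32:247-262.

Blume, A. (2000). Coordination and learning with a partial language. *Journal of Economic Theory*, 95:1-36.

Crawford, V. P. & Haller, H. (1990). Learning how to cooperate: optimal play in repeated coordination games. *Econometrica*, 58:571-595.

Emmons, S., Oesterheld, C., Critch, A., Conitzer, V. & Russell, S. (2022). For learning in symmetric teams, local optima are global Nash equilibria. *39th International Conference on Machine Learning*.

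Hu, H., Lerer, A., Peysakhovich, A. & Foerster, J. (2020). "Other-play" for zero-shot coordination. *37th International Conference on Machine Learning*.

Kramarz, F. (1996). Dynamic focal points in N-person coordination games. *Theory and Decision*, 40:277-313.

Kuusisto, A. & Rönnholm, R. (2020). Optimal protocols for the most difficult repeated coordination games. arXiv:2004.07381.

Kuzmics, C., Palfrey, T. & Rogers, B. W. (2014). Symmetric play in repeated allocation games. *Journal of Economic Theory*, 154:25-67.

Nash, J. F. (1951). Non-cooperative games. *Annals of Mathematics*, 54:286-295.

Russo, D. & Van Roy, B. (2016). An information-theoretic analysis of Thompson sampling. *Journal of Machine Learning Research*, 17.

Shapley, L. S. (1953). Stochastic games. *Proceedings of the National Academy of Sciences*, 39:1095-1100.

von Stengel, B. & Koller, D. (1997). Team-maxmin equilibria. *Games and Economic Behavior*, 21:309-321.

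Zinkevich, M. A. (n.d.). *Generalized Symmetry in Stochastic Games.* Computer Science Department, Carnegie Mellon University.
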